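\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\De}{D_{\epsilon}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\absconv}{absconv}
\DeclareMathOperator{\Gap}{Gap}

\title{The Limits of Size-Independent Generalization Bounds\\ for Deep Operator Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

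\begin{document}
\maketitle

\begin{abstract}
Gopalani, Karmakar, Kumar and Mukherjee bounded the Rademacher complexity of DeepONets on $m$ samples by $m^{-1/2}$ times a capacity measure in which no width appears. After the neurons are rescaled, this measure is the product of the Frobenius norms of the hidden layers and the spectral norm of $|A|$. Here $|A|$ is the entrywise absolute value of the matrix $A$ that couples the branch to the trunk. We determine when $|A|$ can be replaced by $A$. Firstly, for input dimensions $d_1,d_2$ and any fixed depth $n$, put $\gamma=\frac{3}{2(d_1-1)}+\frac{3}{2(d_2-1)}$. The Rademacher complexity then has exact order $m^{-1/2}$, $m^{-1/2}\log m$ or $m^{-\gamma}$, according as $\gamma$ is above, at or below $1/2$. Secondly, the rate $m^{-1/2}$ holds uniformly in the number of sensors when $d_2\le3$, and fails to do so when $d_2\ge5$. When both dimensions are unrestricted, the order lies between $(\log m)^{-n-1/2}$ and $(\log m)^{-n}$, and no Schatten norm of $A$ weaker than the Frobenius norm gives the rate $m^{-1/2}$. Lastly, for the spectral norm we show that the rate $m^{-\gamma}$ and the polylogarithmic lower bound apply to every learning algorithm, even with noiseless labels. The results hold for absolute value and for ReLU activations.
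\end{abstract}

\section{Introduction}

Operator learning trains one model to solve a whole family of differential equations. A standard architecture for it is the DeepONet \citep{chen,lu}, which consists of two neural nets. The branch net reads the values $x\in\R^{d_1}$ of an input function at $d_1$ sensors. The trunk net reads a query point $y\in\R^{d_2}$. The prediction is the inner product of the two outputs. For the heat equation on a square, for example, $x$ samples the initial temperature and $y\in\R^3$ is a point of space-time.

These nets are usually wide, so one wants generalization bounds that do not count parameters. \citet{source} proved the first such bound for DeepONets. It has the form $\text{capacity}/\sqrt m$, where $m$ is the sample size and the capacity is built from the magnitudes of the weights. In this work we ask how much smaller that capacity can be made.

\paragraph{Motivations for Studying the Coupling Matrix}
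For an ordinary net, the standard size-independent bound multiplies the Frobenius norms of the hidden layers by the Euclidean norm of the output vector \citep{nts,grs}. On the hidden layers, spectral norms are known to be insufficient \citep{vss}. On the output layer there is no choice to make, since the spectral and Frobenius norms of a vector agree.

A DeepONet is different, because its two output layers combine into a matrix. The spectral norm of this matrix is the natural candidate for its contribution to the capacity. It controls the size of the prediction and its Lipschitz constant on bounded inputs, and it gives the rate $m^{-1/2}$ for linear activations in all dimensions. The capacity of \citet{source} instead adds up absolute values of the entries, and so ignores all cancellation among them. We find that whether this loss is necessary depends on the two input dimensions, and we locate the threshold exactly.

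\subsection{Overview of the Capacity Measure \& Our Main Results}

A DeepONet of depth $n\ge2$ with activation $\sigma$ computes
\begin{equation}\label{eq:don}
N(x,y)=\big\langle B_n\sigma(B_{n-1}\cdots\sigma(B_1x)),\ T_n\sigma(T_{n-1}\cdots\sigma(T_1y))\big\rangle .
\end{equation}
The common number $p$ of rows of $B_n$ and $T_n$ is its \emph{output dimension}, and $A=B_n^\top T_n$ is its \emph{coupling matrix}. Up to a rescaling of the neurons, the capacity of \citet{source} is the first of the following two quantities (Lemma~\ref{lem:reform}):
\begin{equation}\label{eq:caps}
\big\lVert\,|A|\,\big\rVert\prod_{j=1}^{n-1}\norm{B_j}_F\norm{T_j}_F ,
\qquad\qquad
\norm{A}\prod_{j=1}^{n-1}\norm{B_j}_F\norm{T_j}_F .
\end{equation}
We call the second one the \emph{spectral capacity}. It is never larger than the first. It is smaller by a factor $\sqrt w$ when $A$ is a $w\times w$ Hadamard matrix.

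\begin{theorem*}[Informal Statement of Theorem~\ref{thm:fixed}]
Fix $n,d_1,d_2$ and put $\gamma=\frac{3}{2(d_1-1)}+\frac{3}{2(d_2-1)}$. On inputs of norm at most $1$, DeepONets of arbitrary width and spectral capacity at most $1$ have worst-case Rademacher complexity of exact order
\begin{equation}\label{eq:rate}
r_m(\gamma):=\begin{cases}m^{-1/2},&\gamma>1/2,\\ m^{-1/2}\log m,&\gamma=1/2,\\ m^{-\gamma},&\gamma<1/2.\end{cases}
\end{equation}
So the absolute value in \eqref{eq:caps} can be dropped, at the cost of a constant, if and only if $\frac1{d_1-1}+\frac1{d_2-1}>\frac13$.
\end{theorem*}

\begin{theorem*}[Informal Statement of Theorems~\ref{thm:sensors}, \ref{thm:free} and \ref{thm:learn}]
If the number of sensors is unrestricted, the rate is $m^{-1/2}$ for $d_2\le3$. For $d_2\ge4$ it is $m^{-3/(2(d_2-1))}$ up to logarithms. If both dimensions are unrestricted, the rate is $(\log m)^{-n}$ up to a factor $\sqrt{\log m}$. In that case every algorithm needs $\exp(\Omega(\eta^{-2/(2n+1)}))$ samples to reach absolute error $\eta$.
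\end{theorem*}

\paragraph{Choosing a Regularizer}
The experiments of \citet{source} have $d_2=2$ and $d_2=3$. In these dimensions the spectral capacity is a valid substitute for theirs, however many sensors are used. Now take a time-dependent problem in three space dimensions, with a constant coordinate appended to $y$ to supply a bias. Then $d_2=5$, and the best exponent that holds uniformly in the number of sensors drops from $1/2$ to $3/8$.

\paragraph{The Price of Overparameterization}
Written in terms of $\norm A$, the bound of \citet{source} grows like $\sqrt{p/m}$. We show that for $p\le m$ this growth really occurs, up to powers of $\log p$. The examples have input dimension $O(\log p)$ and hidden width $O(p\log^{7/2}p)$.

\section{Related Works}

Size-independent bounds for scalar-valued nets under Frobenius constraints are due to \citet{nts} and \citet{grs}, with later developments by \citet{sellke} and \citet{shamir}. Lower bounds under Schatten or spectral constraints were given by \citet{grs} and \citet{vss}. These use layers of large Frobenius norm followed by a nonlinearity. In our classes, every matrix that is followed by a nonlinearity has bounded Frobenius norm.

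The closest lower bound that we know is that of \citet{magen}, which builds on \citet{dg}. They show that the maps $x\mapsto f(Wx)$ with $\norm W_F\le1$ can have finite but exponential sample complexity. Their $f$ is a specially constructed multivariate Lipschitz function, and the labels are stored in $W$. We find a similar phenomenon in a standard architecture with coordinatewise activations, with the labels stored in the output layer.

For operator networks, \citet{lmk} proved a generalization bound that grows with the number of parameters. The recent bounds of \citet{weihs} and \citet{yang} also depend on the network size. For general inner products of two encoders, \citet{zhao} give a Rademacher bound that is linear in the output dimension. Exponential sample requirements are known for broad smoothness classes of operators \citep{klm}; see \citet{tour} for a survey. Those results concern the target class and do not say which weight norms control a DeepONet.

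The exponent $\frac3{2(d-1)}$ is familiar from the approximation of zonoids and of shallow ReLU nets \citep{matousek,bach,siegel,wulong}, and our lower bounds use the same spherical harmonic expansion as that literature. Other borrowed ideas are credited where they are used.

\subsection{Comparison to \citet{source}}

For absolute value activations and inputs of norm at most $1$, Theorem 4.1 of \citet{source} bounds the empirical Rademacher complexity by $2^{n-1}\cC_{n,n-1}\prod_{k=2}^{n-1}\cC_{-k,-k}/\sqrt m$, where
\begin{equation}\label{eq:source}
\cC_{n,n-1}=\sum_{j,l}|A_{jl}|\,\norm{B_{n-1,j}}\,\norm{T_{n-1,l}},\qquad
\cC_{-k,-k}=\sup_{\norm u=\norm v=1}\sum_{j,l}|u_jv_l|\,\norm{B_{n-k,j}}\,\norm{T_{n-k,l}} .
\end{equation}
Here $B_{k,j}$ is the $j$-th row of $B_k$. They deduce a generalization bound for the Huber loss, and they do not prove lower bounds. We keep their architecture and their treatment of the hidden layers, and we weaken only the constraint on $A$. Our upper bounds for the spectral capacity cover a class containing theirs. We treat the depth as a constant and do not try to improve their factor $2^{n-1}$. None of our proofs uses their theorems.

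\paragraph{Notation}
We write $\norm\cdot$ for the Euclidean and the spectral norm, and $\norm\cdot_{S_q}$ for the $\ell_q$ norm of the singular values $s_1\ge s_2\ge\cdots$. Thus $\norm\cdot_F=\norm\cdot_{S_2}$, and $\norm\cdot_*=\norm\cdot_{S_1}$ is the nuclear norm. We often use $\norm{XY}_*\le\norm X_F\norm Y_F$. The largest Euclidean norm of a row of $X$ is $\norm X_{\rm row}$, and the largest $\ell_1$ norm of a row is $\norm X_{\infty\to\infty}$. The unit vectors in $\R^d$ with nonnegative coordinates form the set $S_+^{d-1}$, and $\mu_d$ is the uniform probability measure on it. The positive constants $c,C$ may change from line to line. They never depend on $m$ or on any width.

\section{The Mathematical Setup}

Throughout, $\sigma(t)=|t|$ or $\sigma(t)=\max\{t,0\}$, and $n,d_1,d_2,m\ge2$. All inputs lie in the Euclidean unit ball. Other bounds on the inputs or the capacity only rescale the Rademacher complexity, by positive homogeneity.

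\begin{definition}[Hidden Maps]
Let $\cH_d$ be the set of maps $h(x)=\sigma(W_{n-1}\cdots\sigma(W_1x))$ on $\R^d$, of arbitrary finite widths, with $\norm{W_j}_F\le1$ for every $j$.
\end{definition}

\begin{definition}[Classes of DeepONets]
For $2\le q\le\infty$ let
\[
\cD_q=\big\{(x,y)\mapsto h(x)^\top A\,g(y)\ :\ h\in\cH_{d_1},\ g\in\cH_{d_2},\ \norm A_{S_q}\le1\big\}.
\]
Let $\cD_{q,p}$ be the subclass in which $A$ has rank at most $p$, that is, in which output dimension $p$ suffices. Let $\cD_{\rm abs}$ be the class defined by the constraint $\lVert\,|A|\,\rVert\le1$.
\end{definition}

By homogeneity, $\cD_\infty$ is exactly the set of functions \eqref{eq:don} of spectral capacity at most $1$. Its members are bounded by $1$. The next lemma is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:reform}
The functions \eqref{eq:don} with $\cC_{n,n-1}\prod_{k=2}^{n-1}\cC_{-k,-k}\le1$ form exactly the class $\cD_{\rm abs}$. Moreover $\cD_2\subseteq\cD_{\rm abs}\subseteq\cD_\infty$.
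\end{lemma}

\begin{definition}[Rademacher Complexity]
Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. The empirical Rademacher complexity of a class $\cD$ on a sample $(x_i,y_i)_{i\le m}$ is $\hat\cR_m(\cD)=\E\sup_{N\in\cD}\frac1m\sum_i\epsilon_iN(x_i,y_i)$. We write $\cR_m(\cD;\nu)$ for its mean over i.i.d.\ samples from $\nu$, and $\cR_m^*(\cD)$ for its supremum over all samples.
\end{definition}

\begin{definition}[Huber Generalization Gap]
For $\delta>0$, let $\ell_\delta(t)=t^2/2$ if $|t|\le\delta$, and $\ell_\delta(t)=\delta|t|-\delta^2/2$ otherwise. Let $(x_i,y_i,z_i)$ be i.i.d.\ copies of $(x,y,z)$, where the label $z$ is integrable. Put
\[
\Gap_m=\E\sup_{N\in\cD_\infty}\Big[\frac1m\sum_{i=1}^m\ell_\delta\big(z_i-N(x_i,y_i)\big)-\E\,\ell_\delta\big(z-N(x,y)\big)\Big].
\]
\end{definition}

Finally, we set
\[
\alpha(d)=\frac3{2(d-1)},\qquad \gamma=\alpha(d_1)+\alpha(d_2),\qquad d_0(k)=2\lceil16\log k\rceil .
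\]

\section{Results}

\subsection{First Main Result: The Exact Rate in Fixed Dimensions}

\begin{theorem}\label{thm:fixed}
With $r_m$ as in \eqref{eq:rate}, and with constants depending only on $n,d_1,d_2$,
\[
c\,r_m(\gamma)\ \le\ \cR_m(\cD_\infty;\mu_{d_1}\otimes\mu_{d_2})\ \le\ \cR_m^*(\cD_\infty)\ \le\ C\,r_m(\gamma).
\]
\end{theorem}

So a single distribution, with independent branch and trunk inputs, attains the worst case for every $m$. The logarithm occurs exactly when $(d_1,d_2)$ is $(7,7)$, $(5,13)$ or $(13,5)$.

\subsection{Second Main Result: Bounds That Are Uniform in the Dimensions}

The number of sensors is a discretization parameter, so it matters whether a bound is uniform in $d_1$.

\begin{theorem}[Arbitrarily Many Sensors]\label{thm:sensors}
With constants depending only on $n$ and $d_2$, we have $\cR_m^*(\cD_\infty)\le C\,r_m(\alpha(d_2))$ for every $d_1$. If $d_1\ge d_0(m)$, then
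\[
\cR_m^*(\cD_\infty)\ge c\,m^{-\alpha(d_2)}(\log m)^{-(2n+1)/4}.
\]
In particular, a bound $C/\sqrt m$ that is uniform in $d_1$ holds for $d_2\le3$ and fails for $d_2\ge5$.
\end{theorem}

\begin{theorem}[Unrestricted Dimensions]\label{thm:free}
The following hold with constants depending only on $n$. The upper bounds hold for all $d_1,d_2$.
\begin{enumerate}
\item[(a)] If $d_1,d_2\ge d_0(m)$, then
\[
c\,(\log m)^{-n-1/2}\ \le\ \cR_m^*(\cD_\infty)\ \le\ C\,(\log m)^{-n}.
\]
\item[(b)] Let $2\le q\le\infty$, $p\ge2$ and $k=\min\{p,m\}$. If $d_1,d_2\ge d_0(k)$, then
\[
\frac{c}{(\log k)^{n+1/2}}\cdot\frac{k^{1/2-1/q}}{\sqrt m}\ \le\ \cR_m^*(\cD_{q,p})\ \le\ C\,\frac{k^{1/2-1/q}}{\sqrt m}.
\]
The lower bound uses only nets of hidden width at most $Ck\log^{7/2}k$.
\end{enumerate}
\end{theorem}

By part (b) with $p\ge m$, the dimension-free rate of $\cD_q$ is $m^{-1/q}$ up to logarithms. The bound of \citet{source} covers $q=2$, so it is already optimal on the Schatten scale.

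\subsection{Third Main Result: Huber Loss and Arbitrary Learning Algorithms}

A large Rademacher complexity need not by itself obstruct learning. The next theorem shows that here it does. Define $\eta_m$ in three settings, in which constants may depend on the listed parameters.
\begin{center}
\begin{tabular}{lll}
Setting & $\eta_m$ & Parameters\\ \hline
any $d_1,d_2$ & $m^{-\gamma}$ & $n,d_1,d_2$\\
$d_1\ge d_0(2m)$ & $m^{-\alpha(d_2)}(\log m)^{-(2n+1)/4}$ & $n,d_2$\\
$d_1,d_2\ge d_0(2m)$ & $(\log m)^{-n-1/2}$ & $n$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:learn}
\begin{enumerate}
\item[(a)] For every data distribution, $\Gap_m\le2\delta\,\cR_m^*(\cD_\infty)$. For inputs drawn from $\mu_{d_1}\otimes\mu_{d_2}$ and the constant label $z=-1-\delta$, we have $\Gap_m\ge c\,\delta\,r_m(\gamma)$, where $c$ depends only on $n,d_1,d_2$.
\item[(b)] In each of the three settings there is a distribution $\nu$ on $2m$ inputs with the following property. Take any even convex loss $\ell\ge0$, and any learning algorithm, possibly randomized and with arbitrary output $\hat N$. Then there is a target $N^*\in\cD_{\infty,2m}$ such that, given $m$ i.i.d.\ inputs from $\nu$ labelled exactly by $N^*$,
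\[
\E\int\ell(\hat N-N^*)\,d\nu\ \ge\ \tfrac12\,\ell(c\,\eta_m).
\]
\end{enumerate}
\end{theorem}

For the absolute loss and a target in $\cD_\infty$, any member of $\cD_\infty$ that fits the sample has expected risk at most $2\cR_m^*(\cD_\infty)$. Hence for $\gamma<1/2$ the distribution-free minimax rate for noiseless learning of $\cD_\infty$ is exactly $m^{-\gamma}$. In unrestricted dimension, the number of samples needed for error $\eta$ lies between $\exp(c\eta^{-2/(2n+1)})$ and $\exp(C\eta^{-1/n})$ as $\eta\to0$.

\section{Discussion}

The absolute values in \eqref{eq:source} could look like an artifact of the peeling argument that produces them. Our results show that they can be removed for low-dimensional trunks, and that in high dimension removing them destroys every polynomial rate. Tuning the Huber parameter does not change this. By Theorem~\ref{thm:learn}(a), $\delta$ only multiplies the worst-case gap.

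Three questions remain open. There is a factor $\sqrt{\log m}$ between the two sides of Theorem~\ref{thm:free}(a). For $d_2=4$ the rate is $m^{-1/2}$ for each fixed $d_1$, but our bound that is uniform in $d_1$ has an extra factor $\log m$. We also have not determined the rate of $\cD_q$ in fixed dimensions for $2<q<\infty$.

All our lower bounds are worst-case over targets. They do not rule out faster learning of the solution operator of a particular equation.

\section{Methods}

Given a sample and hidden maps $h,g$, let $H$ and $G$ be the matrices with rows $h(x_i)^\top$ and $g(y_i)^\top$. Let $\De=\diag(\epsilon_1,\dots,\epsilon_m)$. We have $\sum_i\epsilon_ih(x_i)^\top Ag(y_i)=\langle A,H^\top\De G\rangle$, so duality gives
\begin{equation}\label{eq:dual}
m\,\hat\cR_m(\cD_\infty)=\E\sup_{h,g}\norm{H^\top\De G}_* .
\end{equation}

\paragraph{Outline of the Proof Techniques}
By \eqref{eq:dual}, the rate depends on how slowly the singular values of $H$ and $G$ can decay. In fixed dimensions, the directions with indices between $k$ and $2k$ contribute about $\sqrt m\,k^{1/2-\gamma}$. Summing over dyadic $k\le m$ produces the three regimes.

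The lower bound realizes all these contributions at once with spherical harmonics. The upper bound must hold simultaneously for all weights and may not lose a logarithm. It has three steps. \textbf{(a)} One convex function controls the nonlinearity of a whole hidden map. This yields $e^{O(k)}$ operators of rank $O(k)$, one of which approximates any given $H$ row by row (Proposition~\ref{prop:operators}). \textbf{(b)} A chaos inequality bounds the residual of one such operator (Proposition~\ref{prop:chaos}). \textbf{(c)} The row-by-row bound gives just enough concentration for a union over $e^{O(k)}$ choices.

We first state the ingredients of the lower bounds. Those not proved here are proved in Appendices~\ref{app:harm} and \ref{app:gram}.

\begin{proposition}[Harmonics as Features]\label{prop:harm}
There are continuous functions $Y_1=1,Y_2,\dots$, orthonormal in $L^2(\mu_d)$, and numbers $\lambda_j$ with the following properties. The constants depend only on $n,d$.
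\begin{enumerate}
\item[(i)] $|\lambda_j|\ge c\,j^{-1/2-\alpha(d)}$, and $\sum_{j\le k}Y_j(x)^2\le Ck$ for all $x$ and $k$.
\item[(ii)] For each $k$, the map $x\mapsto(\lambda_jY_j(x))_{j\le k}$ is a uniform limit on $S^{d-1}_+$ of maps $U^\top h$ with $h\in\cH_d$ and $\norm U\le1$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem:nuclear}
Let $k\le m$. Let $a_1,b_1,\dots,a_m,b_m$ be independent random vectors in $\R^k$, each with mean zero, identity covariance and squared norm at most $Lk$. Then $\E\norm{\sum_ia_ib_i^\top}_*\ge\sqrt m\,k^{3/2}/\sqrt{3+L^2}$.
\end{lemma}

\begin{proposition}[Well-Conditioned Features]\label{prop:gram}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] There are $k$ unit vectors in $\R^d$ and $h\in\cH_d$ with $HH^\top\succeq c\,k^{-2\alpha(d)}I$, where $c$ depends only on $n,d$.
\item[(b)] If $d\ge d_0(k)$, there are $k$ unit vectors in $\R^d$ and $h\in\cH_d$ of width at most $Ck\log^{7/2}k$ with $HH^\top\succeq c\,(\log k)^{-n-1/2}I$. Here $c,C$ depend only on $n$.
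\end{enumerate}
\end{proposition}

\begin{lemma}[Interpolation]\label{lem:interp}
Suppose that $HH^\top\succeq a^2I$ and $GG^\top\succeq b^2I$ on $k$ inputs $(x_i,y_i)$, with $a,b>0$. Then for every $t\in\R^k$ with $\norm t_{\ell_q}\le ab$, some $N\in\cD_{q,k}$ with hidden maps $h,g$ has $N(x_i,y_i)=t_i$ for all $i$.
\end{lemma}
\begin{proof}
Take $B_n=\diag(t)(HH^\top)^{-1}H$ and $T_n=(GG^\top)^{-1}G$. Then $B_nh(x_i)=t_ie_i$ and $T_ng(y_i)=e_i$. Also $\norm{B_n^\top T_n}_{S_q}\le\norm t_{\ell_q}/(ab)\le1$.
\end{proof}

The ingredients of the upper bounds hold for an arbitrary fixed sample. They are proved in Appendices~\ref{app:basic}, \ref{app:operators}, \ref{app:chaos} and \ref{app:lowrank}, respectively.

\begin{lemma}\label{lem:basic}
With $C$ depending only on $n$:
\begin{enumerate}
\item[(i)] $\E\sup_{h,g}\norm{H^\top\De G}_F\le C\sqrt m$.
\item[(ii)] $\E\sup_h\norm{\Pi\De H}_F\le C\sqrt r$ for every orthogonal projection $\Pi$ on $\R^m$ of rank at most $r$.
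\end{enumerate}
\end{lemma}

\begin{proposition}[Few Operators Approximate All Hidden Maps]\label{prop:operators}
For every $k\ge1$ there is a family of at most $e^{Ck}$ matrices $P\in\R^{m\times m}$, each of rank at most $Ck$ and with $\norm P_{\infty\to\infty}\le d$, with the following property. For every $h\in\cH_d$, some $P$ in the family satisfies
\[
\norm{(I-P)H}_{\rm row}\le Ck^{-\alpha(d)}.
\]
Here $C$ depends only on $n,d$.
\end{proposition}

\begin{proposition}[Residuals]\label{prop:chaos}
Let $\norm P_{\infty\to\infty}\le d$, let $\Pi$ be an orthogonal projection of rank at most $r$, where $r\ge1$, and let $\eta>0$. Define
\[
\Phi(\epsilon)=\sup\big\{\norm{\Pi\De(I-P)H}_F\ :\ h\in\cH_d,\ \norm{(I-P)H}_{\rm row}\le\eta\big\}.
\]
Then $\Phi$ is convex and $\eta$-Lipschitz on $\R^m$. Moreover $\E\Phi\le C(1+\eta\sqrt r)$, where $C$ depends only on $n,d$.
\end{proposition}

\begin{proposition}[Dimension-Free Low-Rank Approximation]\label{prop:lowrank}
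For every $d$, every $h\in\cH_d$ and every integer $K\ge1$, there is a matrix $\tilde H$ of rank at most $e^{CK}$ with $\norm{H-\tilde H}_F\le C\sqrt m\,K^{-n/2}$. Here $C$ depends only on $n$.
\end{proposition}

We also use Talagrand's concentration inequality: a convex $\eta$-Lipschitz function of $\epsilon$ is $C\eta$-subgaussian about its mean \citep{blm}. So for $M$ such functions,
\begin{equation}\label{eq:max}
\E\max_{l\le M}\Phi_l\le\max_{l\le M}\E\Phi_l+C\eta\sqrt{\log(2M)}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
\emph{Lower bound.} Take $(Y_j,\lambda_j)$ and $(Y'_j,\lambda'_j)$ from Proposition~\ref{prop:harm} in dimensions $d_1$ and $d_2$. Let $\overline{\cD}$ be the uniform closure of $\cD_\infty$ on $S_+^{d_1-1}\times S_+^{d_2-1}$. Choosing $A=UMU'^\top$ in part (ii) shows that $\overline\cD$ contains $\sum_{j,l}\lambda_j\lambda'_lM_{jl}Y_j(x)Y'_l(y)$ for every finite matrix $M$ with $\norm M\le1$.

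Let $k$ range over the powers of two in $[2,m]$. Put $a^k=(Y_j)_{k\le j<2k}$ and $b^k=(Y'_j)_{k\le j<2k}$. On this block $|\lambda_j\lambda'_l|\ge ck^{-1-\gamma}$. Take $M$ block diagonal, and absorb the diagonal matrices of the $\lambda_j$ and the $\lambda'_l$ into its blocks. It follows that $\overline\cD$ contains
\[
c\sum_kk^{-1-\gamma}\,a^k(x)^\top M_k\,b^k(y)\qquad\text{whenever all }\norm{M_k}\le1 .
\]
The matrices $M_k$ can be optimized separately, so for every choice of signs
\begin{equation}\label{eq:blocks}
\sup_{N\in\cD_\infty}\sum_i\epsilon_iN(x_i,y_i)\ \ge\ c\sum_kk^{-1-\gamma}\,\Big\lVert\sum_i\epsilon_i\,a^k(x_i)\,b^k(y_i)^\top\Big\rVert_* .
\end{equation}
Since $k\ge2$, the vectors $a^k(x_i)$ and $b^k(y_i)$ have mean zero. By part (i), Lemma~\ref{lem:nuclear} applies to $\epsilon_ia^k(x_i)$ and $b^k(y_i)$ with $L=C$. Hence
\[
\cR_m(\cD_\infty;\mu_{d_1}\otimes\mu_{d_2})\ge\frac c{\sqrt m}\sum_kk^{1/2-\gamma}\ge c\,r_m(\gamma).
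\]

\emph{Upper bound.} Fix a sample. Write $\alpha_1=\alpha(d_1)$, $\alpha_2=\alpha(d_2)$ and $J=\lceil\log_2m\rceil$. For $0\le j\le J$, apply Proposition~\ref{prop:operators} with $k=2^j$, once to the $x_i$ and once to the $y_i$. Given $h$ and $g$, choose matrices $P_j$ and $Q_j$ from these families, and set $P_{-1}=Q_{-1}=0$. The residuals $H_j=(I-P_j)H$ and $G_j=(I-Q_j)G$ satisfy
\[
\norm{H_j}_{\rm row}\le C2^{-j\alpha_1},\qquad\norm{G_j}_{\rm row}\le C2^{-j\alpha_2}\qquad(-1\le j\le J).
\]
Telescoping gives
\begin{equation}\label{eq:tele}
H^\top\De G=H_J^\top\De G_J+\sum_{j=0}^J\Big[H_{j-1}^\top\De(G_{j-1}-G_j)+(H_{j-1}-H_j)^\top\De G_j\Big].
\end{equation}
The first term has nuclear norm at most $\norm{H_J}_F\norm{G_J}_F\le Cm^{1-\gamma}$.

Let $\Pi$ be the orthogonal projection onto the range of $Q_j-Q_{j-1}$. It has rank at most $C2^j$, and it fixes the columns of $G_{j-1}-G_j=(Q_j-Q_{j-1})G$. Therefore
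\begin{equation}\label{eq:term}
\norm{H_{j-1}^\top\De(G_{j-1}-G_j)}_*\le\norm{\Pi\De H_{j-1}}_F\,\norm{G_{j-1}-G_j}_F\le C\sqrt m\,2^{-j\alpha_2}\,\Phi(\epsilon),
\end{equation}
where $\Phi$ is the function of Proposition~\ref{prop:chaos} for $P_{j-1}$, $\Pi$ and $\eta=C2^{-j\alpha_1}$. This function depends on $h$ and $g$ only through the triple $(P_{j-1},Q_{j-1},Q_j)$. The triple ranges over a set of size at most $\exp(C2^j)$ that does not depend on $\epsilon$. By Proposition~\ref{prop:chaos} and \eqref{eq:max}, the maximum of $\Phi$ over these triples has mean at most $C(1+2^{j(1/2-\alpha_1)})$. So
\[
\E\sup_{h,g}\norm{H_{j-1}^\top\De(G_{j-1}-G_j)}_*\le C\sqrt m\,\big(2^{-j\alpha_2}+2^{j(1/2-\gamma)}\big).
\]
The other term in the bracket of \eqref{eq:tele} is bounded in the same way, with the branch and the trunk exchanged. By \eqref{eq:dual},
\[
\hat\cR_m(\cD_\infty)\le Cm^{-\gamma}+\frac C{\sqrt m}\sum_{j=0}^J\big(2^{-j\alpha_1}+2^{-j\alpha_2}+2^{j(1/2-\gamma)}\big)\le C\,r_m(\gamma).\qedhere
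\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:sensors}}
\begin{proof}
For the upper bound, decompose only the trunk:
\[
H^\top\De G=H^\top\De G_J+\sum_{j=0}^JH^\top\De(G_{j-1}-G_j).
\]
The first term has nuclear norm at most $Cm^{1-\alpha_2}$. For the others, argue as in \eqref{eq:term} with $\sup_h\norm{\Pi\De H}_F$ in place of $\Phi$. This function is convex, and it is $1$-Lipschitz because $\norm H_{\rm row}\le1$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:max}, its maximum over the pairs $(Q_{j-1},Q_j)$ has mean at most $C2^{j/2}$. Thus
\[
\hat\cR_m(\cD_\infty)\le Cm^{-\alpha_2}+\frac C{\sqrt m}\sum_{j=0}^J2^{j(1/2-\alpha_2)}\le C\,r_m(\alpha_2),
\]
and no constant depends on $d_1$.

For the lower bound take $k=m$ in Proposition~\ref{prop:gram}, using part (b) for the branch and part (a) for the trunk. By Lemma~\ref{lem:interp}, the class $\cD_\infty$ realizes all values $\pm ab$ on these $m$ inputs, where $ab=c\,m^{-\alpha_2}(\log m)^{-(2n+1)/4}$. Hence $\cR_m^*(\cD_\infty)\ge ab$.
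\end{proof}

\paragraph{Proof of Theorem~\ref{thm:free}}
\begin{proof}
Write $Z=H^\top\De G$. We start with (b). The matrices $A$ and $Z$ have ranks at most $p$ and $m$, so von Neumann's trace inequality gives
\[
\langle A,Z\rangle\le\sum_{j\le k}s_j(A)s_j(Z)\le k^{1/2-1/q}\norm A_{S_q}\norm Z_F.
\]
The upper bound now follows from Lemma~\ref{lem:basic}(i).

For the lower bound, use Proposition~\ref{prop:gram}(b) for both nets. By Lemma~\ref{lem:interp}, the class $\cD_{q,p}$ realizes all values $\pm\tau$ on $k$ inputs, where $\tau=c\,k^{-1/q}(\log k)^{-n-1/2}$. Repeat each input $\lfloor m/k\rfloor$ times and fill the rest of the sample with zero inputs. Khintchine's inequality gives
\[
\hat\cR_m(\cD_{q,p})\ge\frac{k\tau}m\sqrt{\lfloor m/k\rfloor/2}\ge\frac\tau2\sqrt{k/m}.
\]
This proves (b). The case $q=\infty$, $p=m$ is the lower bound in (a).

For the upper bound in (a) we may assume that $m$ is large, since $\cR_m^*(\cD_\infty)\le1$. Apply Proposition~\ref{prop:lowrank} with $K=\lfloor c\log m\rfloor$, where $c$ is small enough that $\tilde H$ and $\tilde G$ have rank at most $\sqrt m$. Then $Z$ differs from $(H-\tilde H)^\top\De(G-\tilde G)$ by a matrix of rank at most $2\sqrt m$. By the Eckart--Young--Mirsky theorem,
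\[
\sum_{j>2\sqrt m}s_j(Z)\le\norm{H-\tilde H}_F\norm{G-\tilde G}_F\le Cm(\log m)^{-n}.
\]
The remaining singular values sum to at most $\sqrt2\,m^{1/4}\norm Z_F$. By \eqref{eq:dual} and Lemma~\ref{lem:basic}(i), $\hat\cR_m(\cD_\infty)\le C(\log m)^{-n}+Cm^{-1/4}\le C(\log m)^{-n}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:learn}}
\begin{proof}
(a) The upper bound follows from symmetrization and contraction \citep{lt}, since $\ell_\delta$ is $\delta$-Lipschitz. For the lower bound, $|N|\le1$ gives $\ell_\delta(-1-\delta-N)=\delta(N+1+\delta/2)$. So
\[
\Gap_m=\delta\,\E\sup_{N\in\overline\cD}\Big[\frac1m\sum_iN(x_i,y_i)-\E N(x,y)\Big].
\]
The functions used to prove \eqref{eq:blocks} have mean zero. Hence $m$ times this supremum is at least the right side of \eqref{eq:blocks} with every $\epsilon_i=1$. Lemma~\ref{lem:nuclear} applies as before and gives $\Gap_m\ge c\,\delta\,r_m(\gamma)$.

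(b) Apply Proposition~\ref{prop:gram} with $k=2m$ to each net, using part (b) where the setting allows it and part (a) otherwise. By Lemma~\ref{lem:interp}, the class $\cD_{\infty,2m}$ realizes all values $\pm\tau$ on $2m$ distinct inputs, where $\tau=c\eta_m$. Let $\nu$ be uniform on these inputs, and choose the signs of the target independently and uniformly. At least half of the inputs are absent from the training sample. At an absent input the sign is independent of the prediction $v$, so the expected loss there is $\frac12[\ell(\tau-v)+\ell(\tau+v)]\ge\ell(\tau)$. The risk averaged over targets is therefore at least $\frac12\ell(\tau)$, and some target has at least this risk.
\end{proof}

\appendix
\section*{Appendix}

\section{Proofs of Lemmas~\ref{lem:reform} and \ref{lem:basic}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:reform}]
The inclusions follow from $\norm A\le\lVert\,|A|\,\rVert\le\norm A_F$. By Cauchy--Schwarz, $\cC_{-k,-k}=\norm{B_{n-k}}_F\norm{T_{n-k}}_F$. Also $\cC_{n,n-1}\le\lVert\,|A|\,\rVert\,\norm{B_{n-1}}_F\norm{T_{n-1}}_F$. It remains to obtain the reverse of the last inequality by a rescaling that preserves the function.

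Let $M_{jl}=|A_{jl}|\norm{B_{n-1,j}}\norm{T_{n-1,l}}$, with row sums $r_j$ and column sums $c_l$. Neurons with $r_j=0$ or $c_l=0$ contribute nothing and can be deleted. Rescale the other rows of $B_{n-1}$ and $T_{n-1}$ to have norms $\sqrt{r_j}$ and $\sqrt{c_l}$, and compensate in the columns of $B_n$ and $T_n$. Both Frobenius norms become $\sqrt{\cC_{n,n-1}}$. The new $|A|$ has entries $M_{jl}/\sqrt{r_jc_l}$. Its spectral norm is at most $1$, since
\[
\sum_{j,l}M_{jl}\frac{u_j}{\sqrt{r_j}}\frac{v_l}{\sqrt{c_l}}\le\Big(\sum_{j,l}M_{jl}\frac{u_j^2}{r_j}\Big)^{1/2}\Big(\sum_{j,l}M_{jl}\frac{v_l^2}{c_l}\Big)^{1/2}=\norm u\norm v.\qedhere
\]
\end{proof}

We use the iterated convex hulls of \citet{nts}, \citet{ew} and \citet{nakhleh}:
\[
\cF_1=\{x\mapsto u\cdot x:\norm u\le1\},\qquad\cF_{l+1}=\absconv(\sigma\circ\cF_l).
\]
Here $\absconv$ denotes finite combinations whose coefficients have $\ell_1$ norm at most $1$. All these functions are $1$-Lipschitz and positively homogeneous. Every $h\in\cH_d$ has the form
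\begin{equation}\label{eq:form}
h=(\beta_jf_j)_j,\qquad f_j\in\cF_n,\qquad\sum_j\beta_j^2\le1.
\end{equation}
Indeed, suppose that the output $\xi$ of layer $l-1$ satisfies $u\cdot\xi\in\cF_l$ whenever $\norm u\le1$. This holds for the input, where $l=1$. Then the coordinates of $\sigma(W_l\xi)$ are $\beta_jf_j$, where $\beta_j$ are the row norms of $W_l$ and $f_j\in\sigma\circ\cF_l$. Since $\sum_j|u_j|\beta_j\le1$, the hypothesis passes to layer $l$.

The contraction inequality \citep[Theorem 4.12]{lt} states that $\E\sup_t|\sum_i\epsilon_i\phi(t_i)|\le2\,\E\sup_t|\sum_i\epsilon_it_i|$ for $1$-Lipschitz $\phi$ with $\phi(0)=0$. Applying it once per layer gives
\begin{equation}\label{eq:scalar}
\E\sup_{f\in\cF_n}\Big|\sum_i\epsilon_if(x_i)\Big|\le2^{n-1}\Big(\sum_i\norm{x_i}^2\Big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) By \eqref{eq:form}, $\norm{H^\top\De G}_F\le\sup_{f,f'}|\sum_i\epsilon_if(x_i)f'(y_i)|$, where $f$ and $f'$ range over $\cF_n$ in dimensions $d_1$ and $d_2$. Write $ff'=\frac14(f+f')^2-\frac14(f-f')^2$. The map $t\mapsto t^2/4$ is $1$-Lipschitz on $[-2,2]$. Contraction and \eqref{eq:scalar} bound the mean by $2^{n+2}\sqrt m$.

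(ii) For a unit vector $u\in\R^m$, put $X_u=\sup_{f\in\cF_n}|\sum_i\epsilon_iu_if(x_i)|$. Applying \eqref{eq:scalar} to the points $|u_i|x_i$ gives $\E X_u\le2^{n-1}$. The function $X_u$ is convex and $1$-Lipschitz in $\epsilon$, so concentration gives $\E X_u^2\le C$. By \eqref{eq:form}, $\norm{\Pi\De H}_F^2\le\sum_uX_u^2$, where $u$ runs over an orthonormal basis of the range of $\Pi$. Jensen's inequality finishes the proof.
\end{proof}

\section{Proofs of Proposition~\ref{prop:harm} and Lemma~\ref{lem:nuclear}}\label{app:harm}

\begin{proof}[Proof of Proposition~\ref{prop:harm}]
Let $\omega$ be the uniform probability measure on the whole sphere $S^{d-1}$. Let $V_l$ be the space of spherical harmonics of degree $2l$ that are even in each coordinate. On such functions the inner products of $L^2(\omega)$ and $L^2(\mu_d)$ agree. The Laplacian maps the homogeneous polynomials of degree $2l$ onto those of degree $2l-2$, and it commutes with sign changes of the coordinates. Hence
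\[
\dim V_l=\binom{l+d-1}{d-1}-\binom{l+d-2}{d-1}=\binom{l+d-2}{d-2}.
\]
List orthonormal bases of $V_0,V_1,\dots$ in this order as $Y_1,Y_2,\dots$. If $Y_j\in V_{l_j}$, then $1+l_j\le Cj^{1/(d-1)}$. By the addition theorem, $\sum_{j\le k}Y_j(x)^2$ is at most the dimension of the space of all harmonics of degree at most $2l_k$. This dimension is at most $C(1+l_k)^{d-1}\le Ck$.

The Funk--Hecke formula for the cosine transform \citep{groemer,bach} states that every harmonic $Y$ of degree $2l$ satisfies
\[
\int|u\cdot x|\,Y(u)\,d\omega(u)=\frac{(-1)^{l-1}\,\Gamma(d/2)\,\Gamma(l-\frac12)}{2\pi\,\Gamma(l+\frac{d+1}2)}\,Y(x).
\]
For ReLU the multiplier is halved, because the linear part integrates to zero. In both cases its modulus is at least $c(1+l)^{-(d+2)/2}$. Let $\lambda_j$ be $d^{-(n-2)/2}$ times the multiplier of $Y_j$. Since $\frac{d+2}{2(d-1)}=\frac12+\alpha(d)$, this proves (i).

For (ii), let the first $n-2$ layers be $I/\sqrt d$. On nonnegative inputs they multiply by $d^{-(n-2)/2}$. Partition the sphere into finitely many sets $E_a$ of measure $\pi_a>0$ and diameter at most $\rho$, and pick $u_a\in E_a$. Give the last hidden layer the rows $\sqrt{\pi_a}\,u_a$, so that its Frobenius norm is $1$. Put $U_{aj}=\pi_a^{-1/2}\int_{E_a}Y_j\,d\omega$ for $j\le k$. By Cauchy--Schwarz on each $E_a$, we have $\norm{Uv}^2\le\int(\sum_jv_jY_j)^2d\omega=\norm v^2$. Finally,
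\[
(U^\top h(x))_j=d^{-(n-2)/2}\sum_a\int_{E_a}\sigma(u_a\cdot x)\,Y_j(u)\,d\omega(u)
\]
differs from $\lambda_jY_j(x)$ by at most $\rho$. Let $\rho\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nuclear}]
Let $Z=\sum_ia_ib_i^\top$. Then $\E\norm Z_F^2=mk^2$, and
\[
\norm Z_{S_4}^4=\sum_{i,j,r,s}(b_i\cdot b_j)(a_j\cdot a_r)(b_r\cdot b_s)(a_s\cdot a_i).
\]
A term has mean zero if one of $i,j,r,s$ differs from the other three. The patterns $i=j\ne r=s$ and $i=s\ne j=r$ have mean $k^3$. The pattern $i=r\ne j=s$ has mean $k^2$. A term with four equal indices has mean at most $L^2k^4$. As $k\le m$, we get $\E\norm Z_{S_4}^4\le(3+L^2)m^2k^3$. H\"older's inequality gives $\E\norm Z_F^2\le(\E\norm Z_*)^{2/3}(\E\norm Z_{S_4}^4)^{1/3}$, and the claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:gram}}\label{app:gram}

\begin{proof}[Proof of part (a)]
We use the following case of the restricted invertibility theorem \citep{ss}. If $\sum_{i=1}^Mv_iv_i^\top=I_{4k}$, then some $k$ of the $v_i$ satisfy $\norm{\sum_it_iv_i}^2\ge\frac kM\norm t^2$ for all $t\in\R^k$.

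Let $a(x)=(Y_j(x))_{j\le4k}$. By the law of large numbers there are $x_1,\dots,x_M\in S_+^{d-1}$ with $\Sigma=\frac1M\sum_ia(x_i)a(x_i)^\top\succeq I/2$. Apply the theorem to $v_i=(M\Sigma)^{-1/2}a(x_i)$. It selects $k$ points with $\norm{\sum_it_ia(x_i)}^2\ge\frac k2\norm t^2$. So the $k\times4k$ matrix $(\lambda_jY_j(x_i))_{i,j}$ has $k$-th singular value at least $ck^{-1/2-\alpha(d)}\sqrt k=ck^{-\alpha(d)}$. By Proposition~\ref{prop:harm}(ii), this matrix is a limit of matrices $HU$ with $\norm U\le1$. Since $s_k(H)\ge s_k(HU)$, the claim follows.
\end{proof}

\begin{proof}[Proof of part (b)]
We bound the smallest eigenvalue through entrywise powers of a Gram matrix, as in \citet{oymak}. Let $s=\lceil16\log k\rceil$, and draw $z_1,\dots,z_k$ uniformly from $\{\pm s^{-1/2}\}^s$. By Hoeffding's inequality, a given pair has $|z_i\cdot z_j|>1/2$ with probability at most $2e^{-s/8}\le2/k^2$. So we can fix a choice with $|z_i\cdot z_j|\le1/2$ for all $i\ne j$.

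For $u$ uniform on $S^{s-1}$, let $\phi(u)=(\sigma(u\cdot z_i))_{i\le k}$. Then $\E\phi\phi^\top$ has entries $\kappa(z_i\cdot z_j)/s$, where \citep{chosaul}
\[
\kappa_{\rm abs}(t)=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big),\qquad\kappa_{\rm ReLU}(t)=\tfrac14\big(\kappa_{\rm abs}(t)+t\big).
\]
We have $\kappa_{\rm abs}''(t)=\frac2\pi(1-t^2)^{-1/2}$. So in both cases $\kappa(t)=\sum_l\kappa_lt^l$ on $[-1,1]$, with all $\kappa_l\ge0$ and with $\kappa_l\ge cl^{-5/2}$ for even $l\ge2$. Each matrix $((z_i\cdot z_j)^l)_{i,j}$ is positive semidefinite by the Schur product theorem. For $l\ge s$ it is $\succeq I/2$ by Gershgorin's theorem, because $k2^{-l}\le1/2$. Summing over even $l\ge s$ gives $\E\phi\phi^\top\succeq\theta I$ with $\theta=cs^{-5/2}$.

Draw independent copies $u_1,\dots,u_w$ of $u$. Since $\norm\phi^2\le k$, the matrix Chernoff inequality \citep{tropp} shows that $\frac1w\sum_a\phi(u_a)\phi(u_a)^\top\succeq\frac\theta2I$, except with probability at most $k\exp(-w\theta/(8k))$. This probability is below $1$ for $w=\lceil Cks^{7/2}\rceil$. Fix a good choice of the $u_a$.

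Let $x_i=(z_i^+,z_i^-)\in S_+^{2s-1}$ consist of the positive and negative parts of $z_i$. If $d>2s$, pad $x_i$ with zeros and give the first layer zero columns there. Let the first $n-2$ layers be $I_{2s}/\sqrt{2s}$, and give the last hidden layer the rows $(u_a,-u_a)/\sqrt{2w}$. Every layer has Frobenius norm $1$, and
\[
HH^\top=\frac{(2s)^{-(n-2)}}{2w}\sum_a\phi(u_a)\phi(u_a)^\top\succeq c\,s^{-n-1/2}I.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:operators}}\label{app:operators}

We need two facts from convex geometry.
\begin{itemize}
\item For $d\ge2$ and $0<t\le1$, the nonempty compact convex subsets of a fixed ball in $\R^d$ have a Hausdorff $t$-net of size at most $\exp(Ct^{-(d-1)/2})$ \citep{bronshtein}. The Hausdorff distance equals the uniform distance between the support functions on the unit ball.
\item If $Q\subset\R^d$ is compact and convex, with centroid $z$ in its affine hull, then $z-(x-z)/d\in Q$ for every $x\in Q$. This is the Minkowski--Radon theorem \citep{bf}.
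\end{itemize}

\begin{proof}
Put $\rho=k^{-1/(d-1)}$ and $\Lambda=2^{n-1}$.

\emph{Step 1: one convex function for each hidden map.} Every $f\in\cF_l$ is a difference $f^+-f^-$ of convex, positively homogeneous, $2^{l-1}$-Lipschitz functions. This is clear for $l=1$, and it is preserved by absolutely convex combinations. It passes through the activation because
\[
|f|=2\max\{f^+,f^-\}-(f^++f^-),\qquad\max\{f,0\}=\max\{f^+,f^-\}-f^-.
\]
For $h$ as in \eqref{eq:form}, define
\[
F=\sum_j\beta_j^2\,(f_j^++f_j^-).
\]
This is the support function of a compact convex subset of the ball of radius $2\Lambda$. Fix a $\rho^2$-net of such sets. By Bronshtein's theorem it has at most $e^{Ck}$ members. Let $\tilde K$ be a member whose support function $\tilde F$ satisfies $|F-\tilde F|\le\rho^2$ on the unit ball.

\emph{Step 2: a partition that depends only on $\tilde K$.} We follow the construction of \citet{dudley}. For each unit vector $x$, choose $v(x)\in\tilde K$ with $v(x)\cdot x=\tilde F(x)$. The point $x+v(x)$ lies on the boundary of the $1$-neighbourhood of $\tilde K$. This boundary is the image of the sphere of radius $2\Lambda+2$ under the nearest-point projection, which is $1$-Lipschitz. It can therefore be split into at most $C\rho^{-(d-1)}=Ck$ sets of diameter at most $\rho$. Their preimages under $x\mapsto x+v(x)$ partition the unit sphere into \emph{cells}.

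Let $x,x'$ lie in one cell, and put $\Delta=v(x)-v(x')$. By the choice of $v$, we have $\Delta\cdot x\ge0\ge\Delta\cdot x'$. So $\Delta\cdot(x-x')\ge0$, and $\norm{x-x'}^2+\norm\Delta^2\le\norm{x-x'+\Delta}^2\le\rho^2$. Thus the cell has diameter at most $\rho$, and
\[
\tilde F(x)-v(x')\cdot x=\Delta\cdot x\le\Delta\cdot(x-x')\le\rho^2 .
\]
Fix $x'$. As a function of $x$, the left side is convex and nonnegative on $\R^d$. So it lies in $[0,\rho^2]$ on the closed convex hull $Q$ of the cell. Hence $F$ is within $2\rho^2$ of a linear function on $Q$.

\emph{Step 3: $h$ is almost linear on each cell.} Let $z$ be the centroid of $Q$, and let $a_j^\pm$ be subgradients of $f_j^\pm$ at $z$. By positive homogeneity, the functions $e_j^\pm(x)=f_j^\pm(x)-a_j^\pm\cdot x$ are nonnegative and vanish at $z$. They are $2\Lambda$-Lipschitz, so they are at most $2\Lambda\rho$ on $Q$.

The function $e=\sum_j\beta_j^2(e_j^++e_j^-)$ is nonnegative, vanishes at $z$, and differs from $F$ by a linear function. For $x\in Q$, put $\bar x=z-(x-z)/d\in Q$, so that $z=(x+d\bar x)/(d+1)$. By Step 2,
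\[
\frac{e(x)}{d+1}\le\frac{e(x)+d\,e(\bar x)}{d+1}-e(z)=\frac{F(x)+d\,F(\bar x)}{d+1}-F(z)\le4\rho^2 .
\]
Define the linear map $Lx=(\beta_j(a_j^+-a_j^-)\cdot x)_j$. For $x\in Q$,
\[
\norm{h(x)-Lx}^2=\sum_j\beta_j^2\big(e_j^+(x)-e_j^-(x)\big)^2\le2\Lambda\rho\,e(x)\le8(d+1)\Lambda\rho^3 .
\]
By homogeneity, the same bound holds at every nonzero point of the unit ball whose direction lies in the cell.

\emph{Step 4: the operator.} Group the nonzero sample points by the cell of their direction. In each group, choose among its points a basis $(x_l)_{l\in S}$ of their span that has maximal volume. By Cramer's rule, each point of the group is $x_i=\sum_{l\in S}P_{il}x_l$ with $|P_{il}|\le1$. Set all other entries of $P$ to zero, including the rows with $x_i=0$. Then $\norm P_{\infty\to\infty}\le d$, and $P$ has at most $Ck$ nonzero columns. It depends only on the sample and on $\tilde K$, so at most $e^{Ck}$ matrices arise.

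The $i$-th row of $(I-P)H$ vanishes if $x_i=0$. Otherwise, with $L$ the linear map of its cell, it equals
\[
(h-L)(x_i)-\sum_{l\in S}P_{il}\,(h-L)(x_l).
\]
By Step 3 its norm is at most $C\rho^{3/2}=Ck^{-\alpha(d)}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:chaos}}\label{app:chaos}

Write $\mathcal N(\mathcal E,t)$ for the covering number of a set $\mathcal E$ at radius $t$. For functions we use the uniform norm on the unit ball, and for matrices the spectral norm. The next lemma applies Maurey's sampling argument scale by scale, as is usual for convex hulls \citep{ckp}.

\begin{lemma}\label{lem:entropy}
There are $s<2$ and $C$, depending only on $n,d$, with $\log\mathcal N(\cF_n,t)\le Ct^{-s}$ for $0<t\le1$.
\end{lemma}

\begin{proof}
The bound holds for $\cF_1$ with $s=1$, and composition with $\sigma$ preserves it. Suppose that it holds for $\mathcal E=\sigma\circ\cF_l$ with an exponent $s\in[1,2)$. We show that it holds for $\absconv\mathcal E$ with any exponent above $2-(2-s)/d$. The lemma then follows by induction.

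Let $t\le1/2$, $\rho=t^{1/d}$ and $L=1+\log(1/t)$. Let $\pi$ send each point of the ball to a nearest point of a $\rho$-net of size at most $C/t$. Let $X$ be a $t$-net of the ball with $\log|X|\le CL$. Our functions are $1$-Lipschitz, so it suffices to cover their restrictions to $X$ at radius $Ct$. Split $f=f\circ\pi+(f-f\circ\pi)$. The first part is determined by at most $C/t$ values in $[-1,1]$, so it has a $t$-cover of log-size at most $CL/t$.

The second part lies in the absolutely convex hull of $\mathcal E'=\{(f-f\circ\pi)|_X:f\in\mathcal E\}$. This set has radius at most $\rho$, and $\log\mathcal N(\mathcal E',u)\le Cu^{-s}$. Put $\rho_j=2^{-j}\rho$, and let $J\le CL$ be the first index with $\rho_J\le t$. Take $\rho_j$-nets of $\mathcal E'$, starting with $\{0\}$, and form differences of nearby points in consecutive nets. This gives sets $E_1,\dots,E_J$, where $E_j$ has radius at most $3\rho_j$ and log-size at most $C\rho_j^{-s}$. Every member of $\mathcal E'$ is within $t$ of $E_1+\dots+E_J$. So every member of $\absconv\mathcal E'$ is within $t$ of $\sum_j\absconv E_j$.

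By Hoeffding's inequality and a union bound over $X$, each member of $\absconv E_j$ is within $t/L$ of an average of $\lceil C\rho_j^2L^3/t^2\rceil$ members of $E_j\cup(-E_j)\cup\{0\}$. These averages form a set of log-size at most $C\rho_j^{2-s}L^3/t^2$. Summing over $j$, we get
\[
\log\mathcal N(\absconv\mathcal E,Ct)\le CL/t+CL^3\,t^{-2+(2-s)/d}.
\]
Since $2-(2-s)/d>1$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
The function $\Phi$ is a supremum of seminorms of $\epsilon$. Each of them is at most $\norm{\De(I-P)H}_F\le\eta\norm\epsilon$. So $\Phi$ is convex and $\eta$-Lipschitz.

For the mean we use the inequality of \citet[Theorems 3.1 and 3.5]{kmr}, combined with Dudley's entropy bound. It states that every bounded set $\mathcal M$ of matrices satisfies
\begin{equation}\label{eq:kmr}
\E\sup_{M\in\mathcal M}\norm{M\epsilon}\le C\Big(\sup_{M\in\mathcal M}\norm M_F+\int_0^\infty\sqrt{\log\mathcal N(\mathcal M,t)}\,dt\Big).
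\end{equation}
For $f\in\cF_n$, put $v_f=(I-P)(f(x_i))_{i\le m}$ and $M_f=\Pi\diag(v_f)$. Then $\Pi\De v_f=M_f\epsilon$, and $\norm{M_f-M_{f'}}\le(1+d)\norm{f-f'}_\infty$. Let $\tau=\eta\sqrt r$ and
\[
X=\sup\big\{\norm{M_f\epsilon}:f\in\cF_n,\ \norm{M_f}_F\le\tau\big\}.
\]
By \eqref{eq:kmr} and Lemma~\ref{lem:entropy}, $\E X\le C(\tau+1)$.

The class $\cF_n$ is closed under multiplication by scalars in $[0,1]$. So every $f\in\cF_n$ satisfies $\norm{M_f\epsilon}^2\le(1+\norm{M_f}_F^2/\tau^2)X^2$. Now let $h=(\beta_jf_j)_j$ be admissible in the definition of $\Phi$, and let $R_i$ be the rows of $(I-P)H$. Then
\[
\sum_j\beta_j^2\norm{M_{f_j}}_F^2=\sum_i\Pi_{ii}\norm{R_i}^2\le r\eta^2=\tau^2 .
\]
It follows that $\norm{\Pi\De(I-P)H}_F^2=\sum_j\beta_j^2\norm{M_{f_j}\epsilon}^2\le2X^2$. Hence $\E\Phi\le\sqrt2\,\E X\le C(1+\eta\sqrt r)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lowrank}}\label{app:lowrank}

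\begin{proof}
We first localize the input of the last hidden layer. Sudakov's inequality \citep{lt} states that a set of Gaussian width $\omega$ is covered by $\exp(C\omega^2/t^2)$ Euclidean balls of radius $t$. If $\norm W_F\le1$, the image under $W$ of a ball of radius $r$ has Gaussian width at most $r$. So this image is covered by at most $e^K$ balls of radius $Cr/\sqrt K$. The activation is $1$-Lipschitz. By induction, the outputs $\xi_i$ of the first $n-2$ layers lie in at most $e^{(n-2)K}$ balls of radius $r=(C/\sqrt K)^{n-2}$. For $n=2$ we have $\xi_i=x_i$ and $r=1$. Assign each row of $H$ to one of these balls.

On each ball we approximate the activation by a polynomial, in the manner of \citet{goel}. Consider a group of $m_0$ rows, and write $\xi_i=\xi_0+rz_i$ with $\norm{z_i}\le1$. Let the rows of $W_{n-1}$ be $\beta_ju_j$, where $\norm{u_j}=1$ and $\sum_j\beta_j^2\le1$. Then
\[
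H_{ij}=\beta_j\sigma(u_j\cdot\xi_0)+r\beta_j\,\phi_j(u_j\cdot z_i),
\]
where each $\phi_j$ is $1$-Lipschitz with $\phi_j(0)=0$. The first summand is a matrix of rank at most one.

By Jackson's theorem, there are polynomials $\psi_j(t)=\sum_{l=0}^K\psi_{jl}t^l$ with $|\phi_j-\psi_j|\le C/K$ on $[-1,1]$. They are bounded by $C$ on this interval, so expanding them in Chebyshev polynomials gives $|\psi_{jl}|\le e^{CK}$. Let $M_{ij}=\beta_j\psi_j(u_j\cdot z_i)$. Replacing the second summand by $rM$ costs at most $Cr\sqrt{m_0}/K$ in Frobenius norm. We can write
\[
M_{ij}=\sum_{l=0}^K\big\langle z_i^{\otimes l},\ \beta_j\psi_{jl}\,u_j^{\otimes l}\big\rangle .
\]
The $l$-th term is a product of two matrices with Frobenius norms at most $\sqrt{m_0}$ and $e^{CK}$. So $\norm M_*\le e^{C'K}\sqrt{m_0}$ for a constant $C'$.

Keeping the largest $k$ singular values of $M$ leaves a Frobenius error of at most $\norm M_*/\sqrt k$. Take $k=\lceil K^2e^{2C'K}\rceil$. Then this block of $H$ is within $Cr\sqrt{m_0}/K$ of a matrix of rank at most $e^{CK}$. Stacking the blocks gives a matrix $\tilde H$ of rank at most $e^{(n-2)K}e^{CK}$ with
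\[
\norm{H-\tilde H}_F\le Cr\sqrt m/K\le C\sqrt m\,K^{-n/2}.\qedhere
\]
\end{proof}

\end{document}
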